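\documentclass{amsart}
\usepackage{amssymb,amsmath,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bias}{Bias}

\begin{document}

\title[Optimal bias of convex losses for PIDEs]{The Optimal Bias of Convex Single-Network Losses for a Class of Partial Integro-Differential Equations}
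\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The FBSJNN method trains one network for a Partial Integro-Differential Equation (PIDE) with a few network evaluations per residual. We determine how accurate a loss of this kind can be. We allow any average of convex functions of the network, the driver values and their derivatives at $Q$ random points. The bias of a loss is the largest initial error of a function that scores at least as well as the exact solution. We consider constant-coefficient equations with isotropic or no diffusion, Lipschitz drivers $f(t,x,u)$, and solutions in the unit ball of $C^s$. The jump law has compact support and has the uniform law on a cube as a convolution factor. In dimension $d$, the smallest worst-case bias is of order $Q^{-1-s/d}$ without diffusion ($s\ge1$) and $Q^{-1-(s+2)/d}$ with diffusion ($s\ge3$). If $d\gtrsim\log^3Q$ and the diffusion has total variance at most one, the order is $Q^{-1}$. Least-squares losses attain these rates, whereas a known nonconvex loss with three points has no bias.
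\end{abstract}

\maketitle

\section{Introduction}

This paper asks how many network evaluations a loss function must spend on the non-local term of a Partial Integro-Differential Equation (PIDE). Such equations describe processes with jumps and are represented by forward-backward stochastic differential equations \cite{BBP}. Automatic differentiation gives the local terms of a network exactly at one point. The integral term involves the network at a continuum of points.

Several families of deep learning solvers are available for parabolic equations, among them Physics-Informed Neural Networks (PINN, see, e.g., \cite{RPK,GWYZ}), the Deep BSDE method (see, e.g., \cite{HJE}), backward and splitting schemes (see, e.g., \cite{HPW,BBCJN}), and forward-backward stochastic neural networks \cite{Raissi}. Ye and Wang \cite{YW} extended the last family to jumps. Their FBSJNN method uses a single network and a single sum of squares. It replaces the compensator by a Taylor expansion, so that this integral needs no further evaluations. Their Theorem 3.6 states that, with $N$ steps of length $\Delta t$, the squared error is at most a constant times $\Delta t+(N+1)\epsilon$, where $\epsilon$ is the squared error of the best network approximation of the solution.

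Particular losses of this type are known to be biased. Squaring a sampled residual adds its variance to the objective, as Baird \cite{Baird} observed in reinforcement learning. Saleh et al.\ \cite{Saleh} and Dupret, Gallon and Cheridito \cite{DGC} study this term for PIDEs. Park and Tu \cite{PT} identify a similar term in the Euler--Maruyama loss for diffusions, and propose another integrator to remove it. These works analyze specific losses. They leave open whether a better integrator, a higher-order expansion, other weights or another penalty could make a cheap convex loss consistent. We know of no earlier lower bound that covers all such modifications.

We prove such a bound, together with a matching upper bound. We consider all losses that average convex functions of the network, the driver values and their derivatives at $Q$ points. Let $\mathfrak b_Q$ be the smallest possible worst-case error of a function whose loss does not exceed that of the exact solution. For the constant-coefficient equation \eqref{eq:pide}, with solutions in the unit ball of $C^s$ and under assumptions \ref{A1}--\ref{A2} on the jump law and on $s$, we show that
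\[
\mathfrak b_Q\asymp Q^{-1-s/d}\ \text{ without diffusion},\qquad
\mathfrak b_Q\asymp Q^{-1-(s+2)/d}\ \text{ with diffusion}.
\]
In the high-dimensional regime \eqref{eq:high}, $\mathfrak b_Q\asymp Q^{-1}$. Consequently, if an estimate of the form stated in \cite{YW} is to hold uniformly over problems and trial classes, then $Q$ must grow like an explicit power of $1/\Delta t$. That growth is also sufficient, and the factor $N+1$ can then be dropped if approximation is measured in $C^2$.

These exponents differ from those of numerical integration. The best randomized quadrature on $C^s$ has error $Q^{-1/2-s/d}$ \cite{Bakhvalov}, and the optimal bias lies strictly between this error and its square. Moreover, the obstruction is not a lack of information, since a product of two independent residuals is exact with three points. The proof must therefore use convexity. As in \cite{Bakhvalov}, we start from disjoint bumps with random heights. We then construct a random solution and a wrong competitor such that, on any $Q$ points, the competitor is smaller in the convex order.

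Section \ref{sec:losses} defines the problems and the losses. Section \ref{sec:analysis} proves the lower and upper bounds. Section \ref{sec:examples} applies them to FBSJNN and to two other losses, and Section \ref{sec:conclusion} concludes.

\section{Convex losses for a single network}\label{sec:losses}

In this section we fix the equation, define the admissible losses, and describe the losses that will turn out to be optimal.

\subsection{PIDEs}
On $D=[0,1]\times\R^d$, with points $z=(t,x)$, consider
\begin{equation}\label{eq:pide}
\begin{gathered}
\partial_tu+\cL u+f(t,x,u)=0,\qquad u(1,\cdot)=g,\\
\cL u(t,x):=\frac{\sigma^2}{2}\Delta u(t,x)+\int\big(u(t,x+e)-u(t,x)\big)\lambda(de).
\end{gathered}
\end{equation}
Here $\sigma\ge0$ is a constant and $\lambda$ is a compactly supported probability measure with a bounded density. In the notation of \cite{YW}, this is the case $\beta(t,x,e)=e$ and $b=\int e\,\lambda(de)$. Let $X$ be the L\'evy process with generator $\cL$ and $X_0=0$. We put
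\[
r=0\ \text{ if }\sigma=0,\qquad r=2\ \text{ if }\sigma>0 .
\]

Let $\cV$ be the space of smooth bounded functions on $D$ all of whose derivatives are bounded. It contains all $\tanh$ networks. We write $\|v\|_s$ for the largest supremum norm of a partial derivative of $v$ in $(t,x)$ of order at most $s$. A subset of $\cV$ is \emph{bounded} if each of these norms is bounded on it. We regard $g$ as a function on $D$ that does not depend on $t$.

For an integer $s\ge1$, the class $\cP_s$ consists of the pairs $(f,g)$ with two properties:
\begin{itemize}
\item $f$ is smooth, $f(\cdot,0)$ and all derivatives of $f$ of positive order are bounded, and the first-order partial derivatives are bounded by $1$;
\item \eqref{eq:pide} has a solution $u\in\cV$ with $\|u\|_s\le1$.
\end{itemize}
The solution is unique in $\cV$, by Dynkin's formula and Gronwall's lemma.

\subsection{Losses with $Q$ points}

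\begin{definition}\label{def:loss}
A \emph{$Q$-point convex loss} is a functional
\[
J(v)=J_{f,g}(v)=\E\,\Psi_\omega\big(v,\ f(\cdot,v(\cdot)),\ g\big),\qquad v\in\cV,
\]
where the random map $\Psi_\omega:\cV^3\to\R$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For each $\omega$ there are $Q$ points of $D$ such that $\Psi_\omega(v,F,g)$ is a jointly convex function of finitely many derivatives, of any orders $\ge0$, of $v,F,g$ at these points.
\item $\Psi_\omega(v,F,g)$ is measurable in $\omega$, and $\E|\Psi_\omega|$ is bounded on bounded subsets of $\cV^3$.
\end{enumerate}
The law of $\Psi_\omega$ may depend on $d,s,\sigma,\lambda$ in any way, but not on $(f,g)$.
\end{definition}

The definition covers any convex penalty applied to residuals that are affine in the values of $v$ and of the driver and in their derivatives. Time grids, quadrature rules, Taylor expansions, weights and sampling distributions are unrestricted. Convexity in the network parameters is not required. The number $Q$ counts the points inside one term of the loss, and the batch size is infinite.

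The \emph{bias} of $J$ and the optimal bias are
\begin{align*}
\Bias(J)&:=\sup\big\{|v(0,0)-u(0,0)|:\ (f,g)\in\cP_s,\ v\in\cV,\ J(v)\le J(u)\big\},\\
\mathfrak b_Q&:=\inf\big\{\Bias(J):\ J\text{ is a $Q$-point convex loss}\big\}.
\end{align*}
Equivalently, $\Bias(J)$ is the largest error of a minimizer of $J$ over a trial class $\cN\subset\cV$ that contains the exact solution.

\subsection{Least squares with randomized quadrature}\label{sec:ls}
Let $Rv:=\partial_tv+\cL v+f(\cdot,v)$ be the residual. Let the weight $\rho$ be either $0$ or $\exp(-\frac12\sqrt{1+|x|^2})$, and put
\begin{gather*}
\fm_t(dx):=\Prob(X_t\in dx)+\rho(x)^2dx,\qquad \fm(dt,dx):=\fm_t(dx)\,dt,\\
\cE(v)^2:=\int_D|Rv|^2d\fm+\E|v(1,X_1)-g(X_1)|^2+\|\rho\,(v(1,\cdot)-g)\|_{H^1(\R^d)}^2 .
\end{gather*}
Take a random quadrature rule $\hat\lambda$ with at most $Q-1$ nodes and $\E\hat\lambda(\varphi)=\int\varphi\,d\lambda$. In $\cE(v)^2$, replace $\int v(t,x+e)\lambda(de)$ by $\hat\lambda(v(t,x+\cdot))$ and take the expectation. The result is
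\begin{equation}\label{eq:ls}
J(v)=\cE(v)^2+V(v),\qquad V(v):=\int_D\Var\hat\lambda\big(v(t,x+\cdot)\big)\,\fm(dt,dx).
\end{equation}
We use two choices. Both are $Q$-point convex losses, because $\fm$ is finite and their variances are at most $\|v\|_0^2$.
\begin{itemize}
\item The loss $J^{\rm MC}$ uses $\rho=0$ and the mean of $Q-1$ independent samples.
\item The loss $J^{\rm EZ}$ uses the rule of Lemma \ref{lem:ez} below, with the largest $M$ such that $2PM\le Q-1$. We take $\rho=0$ if $\sigma=0$, and the exponential weight if $\sigma>0$. If $Q\le2P$, we set $J^{\rm EZ}=J^{\rm MC}$.
\end{itemize}

\section{Consistency analysis}\label{sec:analysis}

In this section we determine the order of $\mathfrak b_Q$.

\subsection{Preliminaries}
The letter $K$ denotes positive constants that may change from line to line. Unless we say otherwise, they depend only on $d,s,\sigma,\lambda$. Constants $K_q$ may also depend on $q$, and $\partial^q$ denotes any partial derivative of order $q\ge0$. We assume:
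\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\lambda=\lambda_0*\mathrm{Unif}([0,\ell]^d)$ for some $\ell>0$ and some compactly supported probability measure $\lambda_0$.
\item\label{A2} $s\ge r+1$.
\end{enumerate}
Assumption \ref{A1} holds for every compactly supported density that is constant on the cells of a uniform grid. The \emph{high-dimensional regime} is
\begin{equation}\label{eq:high}
\sigma^2d\le1\qquad\text{and}\qquad d\ge K_*\log^3(2Q),
\end{equation}
where $K_*$ is an absolute constant fixed in the proof of Lemma \ref{lem:bumps}.

The first lemma is the main tool. It perturbs a random vector so that its sum changes from $0$ to $\pm\varepsilon$. After a correction of size only $\varepsilon^2/n$ per coordinate, no convex function of $Q$ coordinates increases on average. We write $\one_k$ for the $k$-th unit vector of $\R^n$.

\begin{lemma}[Hiding a perturbation]\label{lem:hide}
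There is an absolute constant $K_{\rm h}$ such that the following holds for $n\ge16Q$ and $0<\varepsilon\le1/K_{\rm h}$. There are random vectors $\eta,\eta'\in[-1,1]^n$ and a random index $k$ with
\[
\textstyle\sum_i\eta_i=0,\qquad |\eta'-\eta|_\infty\le K_{\rm h}\varepsilon^2/n,
\]
such that, for an independent uniform sign $\tau$ and every convex $\Phi:\R^n\to\R$ that depends on at most $Q$ coordinates,
\[
\E\,\Phi(\eta'+\tau\varepsilon\one_k)\le\E\,\Phi(\eta).
\]
\end{lemma}

\begin{proof}
All constants in this proof are absolute. Choose $k$ uniformly in $\{1,\dots,n\}$. Given $k$, choose $\eta$ uniformly in the polytope
\[
\textstyle\{\eta\in[-1,1]^n:\ \sum_i\eta_i=0,\ |\eta_k|\le\frac12\}.
\]
Given $k$, and independently of $\eta$, choose a uniform ordered pair $(I,L)$ of distinct indices different from $k$. Let $A\eta$ be obtained from $\eta$ by replacing both $\eta_I$ and $\eta_L$ by their mean. With $h=2\varepsilon\le\frac14$, put
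\[
\mathrm{Cost}=\E\Phi(\eta+\tau h\one_k)-\E\Phi(\eta),\qquad
\mathrm{Gain}=\E\Phi(\eta)-\E\Phi(A\eta).
\]
We claim that
\begin{equation}\label{eq:costgain}
\mathrm{Cost}\le K'h^2\,\mathrm{Gain}.
\end{equation}

The claim implies the lemma. Indeed, let $p=K'h^2$, which is at most $1$ if $K_{\rm h}$ is large. Put $\bar\eta=\E[A\eta\mid\eta,k]$ and $\eta'=\eta+\frac p2(\bar\eta-\eta)$. A given coordinate is averaged with probability at most $2/(n-1)$, so $|\eta'-\eta|_\infty\le p/(n-1)$. Moreover,
\[
\eta'+\tau\varepsilon\one_k=\tfrac12(\eta+\tau h\one_k)+\tfrac{1-p}2\eta+\tfrac p2\bar\eta .
\]
Jensen's inequality gives $\E\Phi(\eta'+\tau\varepsilon\one_k)\le\E\Phi(\eta)+\frac12(\mathrm{Cost}-p\,\mathrm{Gain})\le\E\Phi(\eta)$.

To prove \eqref{eq:costgain}, let $\Phi$ depend on the coordinates in $S$, where $|S|=Q$, and put $m=n-Q-2$. Let $\psi_j$ be the density of a sum of $j$ independent uniform variables on $[-1,1]$. It is even and log-concave. We have $\psi_m(0)\le\frac12$. We also have $\frac m2\psi_m(\frac m2)\ge4^{-m}$, because the sum exceeds $m/2$ with probability at least $4^{-m}$. Hence $\psi_m(m/2)\ge8^{-m}\psi_m(0)$, and concavity shows that
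\begin{equation}\label{eq:loglip}
\log\psi_m\ \text{ is $(4\log 8)$-Lipschitz on }[-m/4,m/4].
\end{equation}

Fix $i\in S$. Write $y$ for the coordinates in $S\setminus\{i\}$ and $\Sigma_y$ for their sum. Let $\iota$ be the indicator of $[-\frac12,\frac12]$ and $Z=(\psi_{n-1}*\iota)(0)$. We need two conditional densities on cubes with sides $[-1,1]$.
\begin{itemize}
\item Given $k=i$, the density of $(\eta_{S\setminus\{i\}},\eta_i)$ at $(y,a)$ is
\[
2^{-Q+1}Z^{-1}\,\iota(a)\,\psi_{m+2}(\Sigma_y+a).
\]
\item Given $k\notin S$, and for $l\notin S\cup\{k\}$, the density of $(\eta_{S\setminus\{i\}},\eta_i,\eta_l)$ at $(y,a,a')$ is
\[
2^{-Q-1}Z^{-1}(\psi_m*\iota)(\Sigma_y+a+a').
\]
\end{itemize}
In both cases the last factor is an average of values of $\psi_m$ within distance $5/2$ of $\Sigma_y$, provided $|a|\le\frac12$ in the first case. Also $|\Sigma_y|+5/2\le m/4$. By \eqref{eq:loglip}, both densities are then within absolute factors of $w(y):=2^{-Q}Z^{-1}\psi_m(\Sigma_y)$.

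Let $\mu_{i,y}\ge0$ be the distributional second derivative of $\varphi(a)=\Phi(y,a)$. For $a'<a$,
\begin{equation}\label{eq:gap}
\tfrac12\varphi(a)+\tfrac12\varphi(a')-\varphi\big(\tfrac{a+a'}2\big)=\tfrac12\int\min(a-x,\,x-a')_+\,\mu_{i,y}(dx).
\end{equation}
Define
\[
\Theta=\sum_{i\in S}\int_{[-1,1]^{Q-1}}\mu_{i,y}\big([-\tfrac34,\tfrac34]\big)\,w(y)\,dy .
\]
Only the events $k=i\in S$, each of probability $1/n$, contribute to Cost. Apply \eqref{eq:gap} to the points $a\pm h$ and integrate over $|a|\le\frac12$. The result is at most $\frac12h^2\mu_{i,y}([-\frac34,\frac34])$. Therefore $\mathrm{Cost}\le Kh^2\Theta/n$.

Let $\eta^\circ$ be $\eta$ with the coordinates $I$ and $L$ exchanged. Given $(k,I,L)$, it has the same law as $\eta$. Thus
\[
\mathrm{Gain}=\E\big[\tfrac12\Phi(\eta)+\tfrac12\Phi(\eta^\circ)-\Phi(A\eta)\big],
\]
and the integrand is nonnegative. For each $i\in S$, the event $\{I=i,\ k\notin S,\ L\notin S\}$ has probability at least $1/(2n)$. On this event, keep only the outcomes with $\eta_I\in[\frac78,1]$ and $\eta_L\in[-1,-\frac78]$. There \eqref{eq:gap} is at least $\frac1{16}\mu_{i,y}([-\frac34,\frac34])$. Hence $\mathrm{Gain}\ge\Theta/(Kn)$, which proves \eqref{eq:costgain}.
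\end{proof}

\begin{lemma}[Bump functions]\label{lem:bumps}
Assume \ref{A1}. There are an integer $n\in[16Q,KQ]$, numbers $H\in[1,KQ^{1/d}]$ and $\kappa\in[\frac12,1]$, and smooth functions $\chi_1,\dots,\chi_n:\R^d\to[0,1]$ with disjoint closed supports, such that
\begin{gather}
\int\chi_k(x+e)\lambda(de)=\frac\kappa n\quad\text{for all }x,\label{eq:mean}\\
|\partial^q\chi_k|\le K_qH^q,\qquad \sigma^2|\partial^q\Delta\chi_k|\le K_qH^{q+r}.\label{eq:chider}
\end{gather}
In the regime \eqref{eq:high} one can take $n<32Q$ and $H=1$, with $K_q$ depending only on $q$ and $\ell$.
\end{lemma}

\begin{proof}
By \ref{A1}, if $\chi_k$ is $\ell$-periodic in each coordinate, then the integral in \eqref{eq:mean} is its mean over a period.

Let $H=\lceil(16Q)^{1/d}\rceil$ and $n=H^d$. Fix a smooth function with values in $[0,1]$, compact support in $(0,1)^d$ and integral $\kappa\ge\frac12$. Rescale it to each of the $n$ congruent subcubes of $[0,\ell]^d$ and extend periodically. This proves the first assertion.

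For the second, take $n=2^p\in[16Q,32Q)$ and $p$ disjoint blocks of $\lfloor d/p\rfloor$ coordinates. Let $y_i(x)$ be the sum of $\sin(2\pi x_l/\ell)$ over the $i$-th block. Fix a smooth $\vartheta:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Index the bumps by $k\in\{\pm1\}^p$ and put
\[
\chi_k(x)=\prod_{i=1}^p\vartheta\big(k_iy_i(x)\big).
\]
The supports are disjoint. A partial derivative of order $q$ acts on at most $q$ factors, so it is bounded by $K_q$. Since $\sigma^2d\le1$, \eqref{eq:chider} follows. For $x$ uniform on a period, the $y_i$ are independent and symmetric. Hence $\kappa=(2\E\vartheta(y_1))^p$ lies between $\Prob(|y_1|>2)^p$ and $1$. By the Berry--Esseen theorem, $\Prob(|y_1|\le2)$ is at most an absolute constant times $\lfloor d/p\rfloor^{-1/2}$. This is at most $1/(2p)$ if $K_*$ is large, and then $\kappa\ge\frac12$.
\end{proof}

The remaining two lemmas serve the upper bound and are standard. The first is a stratified form of the rule of Ermakov and Zolotukhin \cite{EZ}; see \cite{GBV} for a modern account and \cite{Haber} for stratified rules that are exact on polynomials. Let $\Pi$ be the space of polynomials on $\R^d$ of degree less than $s$, and let $P=\dim\Pi$. Fix a cube $B$ containing the support of $\lambda$.

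\begin{lemma}[Randomized quadrature]\label{lem:ez}
Let $M$ be the $d$-th power of a positive integer, and divide $B$ into $M$ congruent cubes $C$. There is an unbiased rule $\hat\lambda$ with at most $2PM$ nodes such that, for continuous $\varphi$,
\[
\Var\hat\lambda(\varphi)\le\frac1M\sum_C\inf_{p\in\Pi}\int_C|\varphi-p|^2d\lambda .
\]
\end{lemma}

\begin{proof}
Fix a cube with $\lambda(C)>0$ and let $\nu=\lambda|_C/\lambda(C)$. Let $p_1=1,p_2,\dots,p_P$ be an orthonormal basis of $\Pi$ in $L^2(\nu)$. Write $[\varphi_1,\dots,\varphi_P]=\det(\varphi_a(e_b))_{a,b}$. Draw $(e_1,\dots,e_P)$ with density $[p_1,\dots,p_P]^2/P!$ relative to $\nu^{\otimes P}$, and return
\[
[\varphi,p_2,\dots,p_P]\big/[p_1,\dots,p_P].
\]
This linear rule integrates $\Pi$ exactly against $\nu$. Andr\'eief's identity reads
\[
\int[\varphi_1,\dots,\varphi_P]\,[\phi_1,\dots,\phi_P]\,d\nu^{\otimes P}=P!\,\det\big(\langle\varphi_a,\phi_b\rangle_{L^2(\nu)}\big).
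\]
It shows that for $\varphi\perp\Pi$ the rule has mean $0$ and second moment at most $\|\varphi\|_{L^2(\nu)}^2$. Now average $\lceil M\lambda(C)\rceil$ copies, multiply by $\lambda(C)$, and sum over the cubes, with all copies independent. At most $2M$ copies are used, and the variances add up to at most the stated bound.
\end{proof}

\begin{lemma}[Stability]\label{lem:stab}
Let $(f,g)\in\cP_s$, $v\in\cV$ and $w=v-u$. Put $\Gamma w(t,x)=\int|w(t,x+e)-w(t,x)|^2\lambda(de)$. Then, for all $t\in[0,1]$,
\begin{equation}\label{eq:stab1}
\E\,w(t,X_t)^2+\E\int_t^1\Gamma w(t',X_{t'})\,dt'\le \exp(3)\,\cE(v)^2 .
\end{equation}
If $\sigma>0$ and $\rho$ is the exponential weight, then also
\begin{equation}\label{eq:stab2}
\int_D|\nabla_x^2w|^2\rho^2\,dx\,dt\le K\cE(v)^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $|(\partial_t+\cL)w|\le|Rv|+|w|$. Hence
\[
(\partial_t+\cL)w^2\ge2w(\partial_t+\cL)w+\Gamma w\ge\Gamma w-|Rv|^2-3w^2 .
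\]
By Dynkin's formula, the left side of \eqref{eq:stab1} is at most $\cE(v)^2+3\int_t^1\E w(t',X_{t'})^2dt'$. Gronwall's lemma gives \eqref{eq:stab1}.

The exponential weight satisfies $|\nabla\rho|+|\nabla^2\rho|\le K\rho$ and $\rho(x)\le K\rho(x+e)$ for $e\in B$. Thus $\tilde w=\rho w$ solves $\partial_t\tilde w+\frac{\sigma^2}2\Delta\tilde w=\rho Rv+h$, where $\|h(t)\|_{L^2}\le K\|\tilde w(t)\|_{H^1}$. Testing with $(1-\Delta)\tilde w$ and using Young's inequality, we get
\[
-\frac d{dt}\|\tilde w\|_{H^1}^2+\frac{\sigma^2}2\|\Delta\tilde w\|_{L^2}^2\le K\big(\|\tilde w\|_{H^1}^2+\|\rho Rv\|_{L^2}^2\big).
\]
Gronwall's lemma and the identity $\|\nabla^2\tilde w\|_{L^2}=\|\Delta\tilde w\|_{L^2}$ give $\int_0^1\|\tilde w\|_{H^2}^2dt\le K\cE(v)^2$. This implies \eqref{eq:stab2}.
\end{proof}

\subsection{A lower bound for all convex losses}

\begin{theorem}[Lower bound]\label{thm:lower}
Assume \ref{A1}--\ref{A2}. For every $Q\ge1$ and every $Q$-point convex loss $J$, there are a problem $(f,0)\in\cP_s$ with solution $u$ and a function $v\in\cV$ such that
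\[
v(1,\cdot)=0,\qquad\|v\|_s\le1,\qquad J(v)\le J(u),
\]
and
\[
|v(0,x)-u(0,x)|\ge K^{-1}Q^{-1-(s+r)/d}\qquad\text{for all }x\in\R^d .
\]
In the regime \eqref{eq:high}, the right side can be replaced by $K^{-1}Q^{-1}$, with $K$ depending only on $s$ and $\ell$.
\end{theorem}

\begin{proof}
The proof has four steps. In the first, we construct a random solution $u$ and a competitor $v$. In the second, we estimate their derivatives. In the third, we find one admissible driver that takes prescribed values along both functions. In the fourth, we compare the losses. Only the last step involves $J$.

{\bf Step 1:} Take $n,H,\kappa,\chi_k$ from Lemma \ref{lem:bumps}. For $j\ge1$, let $t_j=1-1/j$ and $D_j=[t_j,t_{j+1}]\times\R^d$. Fix a smooth $a:\R\to[0,1]$ equal to $1$ on $(-\infty,\frac13]$ and to $0$ on $[\frac23,\infty)$. Put $a_j(t)=a(j(j+1)(t-t_j))$. For a small $\gamma\in(0,1/K_{\rm h}]$ to be chosen, define
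\[
\alpha_j=\gamma2^{-j}H^{-s},\qquad\varepsilon_j=\gamma2^{-j}H^{-r},\qquad
\delta_j=\frac\kappa n2^{-j}\alpha_j\varepsilon_j=\frac{\kappa\gamma^28^{-j}}{nH^{s+r}} .
\]
For a bounded sequence $\xi=(\xi_j)_{j\ge1}$ of blocks $\xi_j\in\R^n$, let
\[
U[\xi](t,x)=-\sum_{j\ge1}\alpha_ja_j'(t)\sum_{k=1}^n\xi_{jk}\chi_k(x),\qquad W(t)=\sum_{j\ge1}\delta_ja_j(t).
\]
Let $\cD=\partial_t+\frac{\sigma^2}2\Delta-1$, which is a differential operator. By \eqref{eq:mean},
\begin{equation}\label{eq:LU}
(\partial_t+\cL)U[\xi]=\cD U[\xi]-\frac\kappa n\sum_j\alpha_ja_j'\sum_k\xi_{jk}.
\end{equation}

Let $(\eta_j,\eta_j',k_j)$, $j\ge1$, be independent triples given by Lemma \ref{lem:hide} with $\varepsilon=\varepsilon_j$. Let $\tau$ be one uniform sign, independent of them. Define
\[
\xi_j=\eta_j+2^{-j}\tau\varepsilon_j\one_{k_j},\qquad\xi_j'=\xi_j+2^{-j}(\eta_j'-\eta_j),
\]
and
\begin{equation}\label{eq:pair}
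u=\tau W+U[\xi],\quad F=-\cD U[\xi],\qquad v=U[\xi'],\quad F'=-\cD U[\xi'].
\end{equation}
Since $\sum_k\xi_{jk}=2^{-j}\tau\varepsilon_j$, the last term of \eqref{eq:LU} cancels $\tau\partial_tW$. Hence
\begin{equation}\label{eq:solves}
(\partial_t+\cL)u+F=0 .
\end{equation}
All functions $U[\cdot]$ vanish at $t=0$, so
\begin{equation}\label{eq:err}
|v(0,x)-u(0,x)|=W(0)\ge\delta_1\ge\frac{\gamma^2}{16\,nH^{s+r}} .
\end{equation}

{\bf Step 2:} In this step and the next, the constants depend only on $s$, on the order of differentiation and on the constants in \eqref{eq:chider}. Put $L_j=j^2H$. The bumps are disjoint and $|a_j^{(q)}|\le K_qj^{2q}$. Hence, for any bounded sequence $\zeta$, we have on $D_j$
\begin{equation}\label{eq:Uder}
|\partial^qU[\zeta]|\le K_q|\zeta_j|_\infty\alpha_jj^2L_j^q,\qquad
|\partial^q\cD U[\zeta]|\le K_q|\zeta_j|_\infty\alpha_jj^4H^rL_j^q .
\end{equation}
On $D_j$ we also have $W=\delta_j(a_j+\frac17)$, so that
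\begin{equation}\label{eq:Wder}
W\ge\delta_j/7,\qquad|\partial^qW|\le K_q\delta_jL_j^q .
\end{equation}
For each $q$, these upper bounds tend to zero as $j\to\infty$. Thus $W$, $U[\zeta]$ and $\cD U[\zeta]$ belong to $\cV$ and vanish to infinite order at $t=1$. Since $|\xi_j|_\infty,|\xi_j'|_\infty\le2$, the functions $u,v,F,F'$ stay in a deterministic bounded subset of $\cV$. Using \ref{A2} for the last term, we also obtain
\begin{equation}\label{eq:norms}
\|u\|_s+\|v\|_s+\|F\|_1\le K\gamma .
\end{equation}

Let $G=U[\xi'-\xi]$. By Lemma \ref{lem:hide},
\[
|\xi_j'-\xi_j|_\infty\,\alpha_j\le K_{\rm h}2^{-j}\alpha_j\varepsilon_j^2/n\le2K_{\rm h}\varepsilon_j\delta_j .
\]
The spare factor $\varepsilon_j$ comes from the quadratic bound in that lemma. It absorbs the powers of $j$ and the factor $H^r$ in \eqref{eq:Uder}: on $D_j$,
\begin{equation}\label{eq:Gder}
|\partial^qG|+|\partial^q\cD G|\le K_q\gamma\,j^42^{-j}\delta_jL_j^q .
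\end{equation}

{\bf Step 3:} We have $v-u=G-\tau W$ and $F'-F=-\cD G$. If $\gamma$ is small, \eqref{eq:Wder} and \eqref{eq:Gder} give, on $D_j$,
\[
\delta_j/14\le|v-u|\le H^{-1},\qquad|\partial^q(v-u)|\le K_q\delta_jL_j^q .
\]
So $c=(F'-F)/(v-u)$ is smooth for $t<1$. The quotient rule gives
\[
|\partial^qc|\le K_q\gamma\,j^42^{-j}L_j^q\qquad\text{on }D_j .
\]
Extended by zero at $t=1$, the function $c$ belongs to $\cV$, with $|c|\le K\gamma$ and $|\partial^1c|\le K\gamma H$.

Fix a smooth compactly supported $\phi$ with $\phi(y)=y$ for $|y|\le1$, and define
\begin{equation}\label{eq:driver}
f(z,y)=F(z)+c(z)\,H^{-1}\phi\big(H(y-u(z))\big).
\end{equation}
Then
\[
f(\cdot,u)=F,\qquad f(\cdot,v)=F+c\,(v-u)=F' .
\]
The function $f$ and all its derivatives are bounded. By \eqref{eq:norms} and the bounds on $c$, its first-order partial derivatives are at most $K\gamma$. We now fix $\gamma$ so small that $K\gamma\le1$, here and in \eqref{eq:norms}. By \eqref{eq:solves}, for every outcome $(f,0)$ belongs to $\cP_s$ and has solution $u$.

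{\bf Step 4:} Let $\mathbf E$ denote expectation over the construction of Step 1. Fix $\omega$ and put
\[
\Phi(\zeta)=\Psi_\omega\big(U[\zeta],\,-\cD U[\zeta],\,0\big).
\]
A point with $t<1$ lies in the support of at most one of the functions $a_j'\chi_k$. At $t=1$, all derivatives of $U[\zeta]$ vanish. Since $\cD$ is local, $\Phi$ is a convex function of at most $Q$ of the numbers $\zeta_{jk}$.

The triple $(u,F,0)$ is affine in $\tau$, and its average over $\tau$ is $(U[\eta],-\cD U[\eta],0)$. By Jensen's inequality,
\begin{equation}\label{eq:true}
\mathbf E\,\Psi_\omega(u,F,0)\ge\mathbf E\,\Phi(\eta).
\end{equation}
Let $\xi^{(j)}$ be the sequence $\eta$ with its $j$-th block replaced by $\eta_j'+\tau\varepsilon_j\one_{k_j}$. Then $\xi'=\sum_j2^{-j}\xi^{(j)}$. The other blocks of $\xi^{(j)}$ are independent of $(\eta_j,\eta_j',k_j,\tau)$. Conditioning on them and applying Lemma \ref{lem:hide}, we find $\mathbf E\Phi(\xi^{(j)})\le\mathbf E\Phi(\eta)$. Therefore
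\begin{equation}\label{eq:fake}
\mathbf E\,\Psi_\omega(v,F',0)=\mathbf E\,\Phi(\xi')\le\sum_j2^{-j}\,\mathbf E\,\Phi(\xi^{(j)})\le\mathbf E\,\Phi(\eta).
\end{equation}

Combine \eqref{eq:true} and \eqref{eq:fake} and integrate over $\omega$. Fubini's theorem applies: the integrands are measurable in $\omega$ and continuous in the coefficients, and they are integrable by Step 2 and Definition \ref{def:loss}(ii). By Step 3, the result is
\[
\mathbf E\,J_{f,0}(v)\le\mathbf E\,J_{f,0}(u).
\]
Thus $J_{f,0}(v)\le J_{f,0}(u)$ for some outcome. Both error bounds now follow from \eqref{eq:err} and the bounds on $n$ and $H$ in Lemma \ref{lem:bumps}.
\end{proof}

\subsection{A matching upper bound}

\begin{theorem}[Upper bound]\label{thm:upper}
Assume \ref{A2}. Let $Q\ge2$ and $(f,g)\in\cP_s$, and let $v,v'\in\cV$ satisfy $J(v)\le J(v')$. If $J=J^{\rm EZ}$, then
\[
\sup_t\big(\E|v(t,X_t)-u(t,X_t)|^2\big)^{1/2}\le K\big(Q^{-1-(s+r)/d}+\|v'-u\|_2\big).
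\]
If $J=J^{\rm MC}$, the left side is at most $K\big(Q^{-1}+(1+\sigma^2d)\|v'-u\|_2\big)$ with an absolute constant $K$.
\end{theorem}

\begin{proof}
We first reduce the theorem to two variance bounds, and then prove them.

{\bf Step 1:} Suppose that
\begin{equation}\label{eq:AB}
V(u)\le A_0^2,\qquad V(\tilde v-u)\le A_1^2\,\cE(\tilde v)^2\quad\text{for all }\tilde v\in\cV .
\end{equation}
Put $\delta=A_0A_1$. The form $V$ is quadratic and nonnegative, and $\cE(u)=0$. By \eqref{eq:ls} and the Cauchy--Schwarz inequality,
\[
\cE(v)^2-2\delta\cE(v)\le J(v)-J(u)\le J(v')-J(u)\le(1+A_1^2)\cE(v')^2+2\delta\cE(v').
\]
Adding $\delta^2$ and taking square roots gives
\begin{equation}\label{eq:oracle}
\cE(v)\le2A_0A_1+(1+A_1^2)^{1/2}\,\cE(v').
\end{equation}
By \eqref{eq:stab1}, $\cE(v)$ controls the error. Also $\cE(v')\le K(1+\sigma^2d)\|v'-u\|_2$, and this $K$ is absolute when $\rho=0$.

{\bf Step 2:} Write $w=\tilde v-u$. For $J^{\rm MC}$ we have $V(u)\le1/(Q-1)$ and $V(w)\le(Q-1)^{-1}\int\Gamma w\,d\fm$. By \eqref{eq:stab1}, \eqref{eq:AB} holds with $A_0$ and $A_1$ at most an absolute constant times $Q^{-1/2}$. This proves the second assertion, and the first when $Q\le2P$.

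For $J^{\rm EZ}$ with $Q>2P$, we have $M\ge Q/K$, and the cubes $C$ have side at most $KQ^{-1/d}$. Lemma \ref{lem:ez} and Taylor's theorem give $V(u)\le KQ^{-1-2s/d}$.

If $\sigma=0$, use the constant polynomial $w(t,x)$ on every cube. By \eqref{eq:stab1},
\[
V(w)\le M^{-1}\int\Gamma w\,d\fm\le KQ^{-1}\cE(\tilde v)^2 .
\]
If $\sigma>0$, then $\Pi$ contains the affine functions. We apply the Poincar\'e inequality twice on each cube and use the bounded density of $\lambda$. This gives
\[
V(w)\le KQ^{-1-4/d}\int_0^1\!\!\int_{\R^d}|\nabla_x^2w(t,y)|^2\,\fm_t(y-B)\,dy\,dt .
\]
The jumps are bounded, so $\sup_t\E\exp|X_t|<\infty$. By Markov's inequality, $\fm_t(y-B)\le K\rho(y)^2$. Now \eqref{eq:stab2} gives $V(w)\le KQ^{-1-4/d}\cE(\tilde v)^2$.

In both cases \eqref{eq:AB} holds with $A_0=KQ^{-1/2-s/d}$ and $A_1=KQ^{-1/2-r/d}$, and \eqref{eq:oracle} completes the proof.
\end{proof}

Taking $v'=u$ and $t=0$, we can summarize the two theorems as follows. Under \ref{A1}--\ref{A2}, for all $Q\ge2$,
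\begin{equation}\label{eq:main}
K^{-1}Q^{-1-(s+r)/d}\le\mathfrak b_Q\le KQ^{-1-(s+r)/d}.
\end{equation}
This determines the cost of an estimate of the form stated in \cite[Theorem 3.6]{YW}.

\begin{corollary}\label{cor:cost}
Assume \ref{A1}--\ref{A2}, and let $\Delta t=1/N$. For each $N$, let $J_N$ be a $Q_N$-point convex loss. Suppose that there are finite constants $C$ and $C_N$ such that, for every problem in $\cP_s$ and every $\cN\subset\cV$, every minimizer $v$ of $J_N$ over $\cN$ satisfies
\begin{equation}\label{eq:form}
|v(0,0)-u(0,0)|^2\le C\Delta t+C_N\inf_{v'\in\cN}\|v'-u\|_2^2 .
\end{equation}
Then
\[
Q_N\ge K^{-1}(C\Delta t)^{-\frac{d}{2(d+s+r)}} .
\]
Conversely, $J^{\rm EZ}$ with $Q_N=1+\lceil\Delta t^{-d/(2(d+s+r))}\rceil$ satisfies \eqref{eq:form} with $C=C_N=K$.
\end{corollary}

\begin{proof}
Apply \eqref{eq:form} to the class $\cN=\{u,v\}$ from Theorem \ref{thm:lower}. The converse follows from Theorem \ref{thm:upper}.
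\end{proof}

Two remarks describe the scope of these results.

\begin{remark}
The competitor in Theorem \ref{thm:lower} satisfies the terminal condition exactly and lies in the same $C^s$ ball as the solution. Imposing either constraint on the trial functions therefore does not help. For least-squares losses, restricting to convex trial classes does not help either. The driver \eqref{eq:driver} is affine between $u$ and $v$, so $J$ is a convex quadratic on the segment $[u,v]$. Since $J(v)\le J(u)$, it has a minimizer there at least halfway from $u$ to $v$.
\end{remark}

\begin{remark}\label{rem:scope}
The lower bound concerns guarantees that are uniform over problems and trial classes. These are the guarantees obtained by comparing the loss of the trained network with that of an approximation of $u$. The theorem does not locate the minimizer of a given loss over all of $\cV$, or over one fixed architecture. It also does not cover auxiliary networks, drivers evaluated at values other than those of the network, or sequences of regressions with frozen targets as in \cite{HPW,BBCJN,DGC}.
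\end{remark}

\section{Examples}\label{sec:examples}

In this section we apply the results to three losses, under \ref{A1}--\ref{A2}.

\subsection{FBSJNN and its variants}
Let $z_n=(n\Delta t,X_{n\Delta t})$. Let $\Delta W_n$ be the Brownian increment of the $n$-th step, and let $e_1,\dots,e_{\mu_n}$ be its jumps. For equation \eqref{eq:pide}, the FBSJNN loss averages a squared terminal error and the squares of
\begin{align*}
&v(z_{n+1})-v(z_n)+f(z_n,v(z_n))\Delta t-\sigma\langle\nabla_xv(z_n),\Delta W_n\rangle\\
&\qquad-\sum_{i=1}^{\mu_n}\big(v(z_n+(0,e_i))-v(z_n)\big)+\Delta t\int\langle\nabla_xv(z_n),e\rangle\lambda(de).
\end{align*}
This residual uses at most $\mu_n+2$ points, and $\mu_n$ is unbounded. Suppose that steps with more than $q$ jumps are discarded, which affects a path with probability at most $\Delta t^{\,q}$. The loss is then a $(q+2)$-point convex loss. Its bias is at least $K^{-1}(q+2)^{-1-(s+r)/d}$ for every step size. By Corollary \ref{cor:cost}, it cannot satisfy \eqref{eq:form} when $q$ is fixed or grows logarithmically in $N$.

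The same conclusion holds if one uses a Taylor expansion of any order, adds Hessian corrections, reweights the steps, or replaces the square by another convex penalty. Because of the cap on $\mu_n$ and Remark \ref{rem:scope}, this is a limit on the form of the estimate in \cite{YW}, rather than a literal counterexample to the theorem stated there.

\subsection{Monte Carlo residuals in high dimension}
In the regime \eqref{eq:high}, the two theorems give, for $Q\ge2$,
\[
\frac1{KQ}\le\mathfrak b_Q\le\Bias(J^{\rm MC})\le\frac KQ,
\]
where $K$ depends only on $s$ and $\ell$. Thus the squared Monte Carlo residual is optimal among all $Q$-point convex losses, up to a factor independent of the dimension. For any fixed smoothness, neither variance reduction nor derivatives of the network improve the order.

\subsection{A nonconvex loss with three points}
Let $R_ev$ be the residual in which $\int v(t,x+\cdot)\,d\lambda$ is replaced by $v(t,x+e)$. Draw $e,e'$ independently from $\lambda$, and use $R_ev\cdot R_{e'}v$ in place of the square in Section \ref{sec:ls}. This is the double-sampling loss \cite{Baird,GWYZ,Saleh}. Its expectation is $\cE(v)^2$, so its bias is zero by \eqref{eq:stab1}. It meets every requirement of Definition \ref{def:loss} with $Q=3$, except convexity. Convexity therefore cannot be removed from Theorem \ref{thm:lower}.

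\section{Concluding remarks}\label{sec:conclusion}

For the PIDEs \eqref{eq:pide} under \ref{A1}--\ref{A2}, we determined the order of the best guarantee that a $Q$-point convex loss for a single network can give uniformly over trial classes. It is $Q^{-1-(s+r)/d}$ in fixed dimension and $Q^{-1}$ in the regime \eqref{eq:high}, and least squares attains both. For such a loss, the non-local term has a cost that no choice of time step or expansion removes.

Some condition on the jump law is necessary, since a law with fewer than $Q$ atoms can be integrated exactly. Our results do not cover Gaussian jumps, and it remains to describe all jump laws for which $\mathfrak b_Q$ is positive for every $Q$.

\end{document}
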